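\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\cost}{\mathsf b}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Memoryless channels with cost constraints:\\ strong converse threshold and critical cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the smallest rate above which the error probability must tend to one, for every stationary memoryless channel with standard Borel alphabets, a separable per-codeword cost constraint and a finite capacity-cost function $C(\beta)$. At every cost $\beta$ above the minimum, normalized to zero, this rate is $\sup_{0<\gamma<\beta}\{C(\beta-\gamma)+\sigma\gamma\}$, with or without feedback. The critical slope $\sigma\in[0,\infty]$ is defined by a single use of the channel and does not depend on $\beta$. Hence the strong converse holds if and only if the left derivative of $C$ at $\beta$ is at least $\sigma$: it holds up to a critical cost, possibly zero or infinite, and fails beyond it. This determines how far the bounded-variance hypothesis of Kostina and Verd\'u can be relaxed. The same formula, with other slopes, gives the thresholds for polynomial and exponential decay of the success probability and, when $\sigma<\infty$, the optimistic $\epsilon$-capacities without feedback. We exhibit a Gaussian channel with fading whose critical power is positive and finite. We also show that under bounded variance the $O(1/n)$ bound on the success probability is sharp, including its constant.
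\end{abstract}

\section{Introduction}

This paper studies coding at rates above the capacity-cost function $C(\beta)$ of a memoryless channel, when every codeword must meet the cost constraint. The strong converse holds at cost $\beta$ if at every such rate the probability of correct decoding vanishes with the blocklength.

Wolfowitz \cite{wolfowitz57} proved the strong converse for finite alphabets, Shannon \cite{shannon59} for the power-constrained Gaussian channel, and Kemperman \cite{kemperman73} treated feedback. Finite alphabets with a cost constraint are covered in \cite[Theorem 6.11]{ck}. Memoryless channels on abstract alphabets, for which further conditions are needed, were studied without cost constraints by Augustin \cite{augustin} and Kemperman \cite{kemperman74}; we claim no priority for the case without cost. Arimoto's method \cite{arimoto} gives exponential bounds in terms of R\'enyi quantities of order greater than one, when these are finite; see \cite{oohama,nakiboglu} for the setting with cost. Verd\'u and Han \cite{vh}, and Han \cite[Theorem 3.7.1]{han} with cost, gave a necessary and sufficient condition for general channels. It involves all sequences of $n$-letter input distributions, even if the channel is memoryless. A sufficient condition based on strong information stability appears in \cite{pv}.

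The closest work is that of Kostina and Verd\'u \cite[Section IV-B]{kv}. They proved the strong converse on arbitrary alphabets when the conditional variance of the $\cost$-tilted information density is at most some $V_{\max}<\infty$ for all input letters. Their hypothesis is not necessary: by \cite[Example 1]{kv} it fails for the Gaussian channel. This raises the questions of what the exact hypothesis is, and of what replaces $C(\beta)$ when it fails.

We answer both. Let $C^\dagger(\beta)$ be the infimum of the rates at which the probability of correct decoding vanishes. Under the assumptions of Section \ref{sec:slope}, of which the only substantial one is $C(\beta)<\infty$, we show that
\begin{equation}
C^\dagger(\beta)=\sup_{0<\gamma<\beta}\{C(\beta-\gamma)+\sigma\gamma\},\qquad \beta>0, \label{eq:intro}
\end{equation}
with or without feedback. The constant $\sigma$ is determined by codes of blocklength one. If $\sigma<\infty$, the graph of $C^\dagger$ follows that of $C$ until the slope falls to $\sigma$, and then continues along a line of that slope. In particular, lowering the cost budget can never destroy the strong converse. Raising it can, even if the capacity-achieving input remains a scalar Gaussian (Example \ref{ex:gauss}). This failure occurs under the per-codeword constraint, unlike the one in \cite[Section IV-B]{kv}, where the cost is averaged over the codebook.

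The converse keeps the cost tilting of \cite{kv} but changes the reference output distribution. We mix into it distributions built from single-letter codes by a greedy argument of the kind used in \cite{feinstein,bf}. The tail conditions and truncations are modeled on those for the weak law of large numbers and its rate of convergence \cite{feller,bk,fn}.

Section \ref{sec:slope} defines the critical slope and Section \ref{sec:bounds} gives two nonasymptotic bounds. Section \ref{sec:asym} proves \eqref{eq:intro} and its refinements and presents the examples. Section \ref{sec:jscc} treats lossy joint source-channel coding.

\section{The critical slope}
\label{sec:slope}

The following assumptions are in force throughout. Logarithms are natural.
\begin{enumerate}[(i)]
\item The channel is stationary and memoryless, with standard Borel alphabets $\mathcal A$, $\mathcal B$ and transition kernel $W_x=P_{Y|X=x}$.
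\item The cost $\cost\colon\mathcal A\to[0,\infty)$ is measurable and normalized so that $\inf\cost=0$. Every codeword satisfies $\sum_{j=1}^n\cost(x_j)\le n\beta$, where $\beta>0$.
\item $C(\beta)=\sup\{I(X;Y)\colon \E[\cost(X)]\le\beta\}$ is finite.
\end{enumerate}
The function $C$ is concave and nondecreasing. We write $C'_-$ for its left derivative and put $C(0)=C(0+)$. The supremum in (iii) need not be attained.

Let $p^\star(n,R,\beta)$ be the supremum of the average probability of correct decoding, or success probability, over codes with blocklength $n$ and $\lceil e^{nR}\rceil$ messages. Let $p^\star_{\rm f}(n,R,\beta)$ be the same quantity when each input may also depend on the past outputs, the cost constraint holding almost surely. Randomization increases neither quantity, and both are nonincreasing in $R$. We use the coding theorem \cite[Ch.~7]{gallager}, \cite[Sec.~3.6]{han}: $p^\star(n,R,\beta)\to1$ if $R<C(\beta)$.

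A \emph{decay class} $\D$ is one of the following sets of nonnegative sequences:
\begin{align*}
\D_a&=\{f\colon n^af(n)\to0\},\qquad 0\le a<\infty,\\
\D_{\exp}&=\{f\colon f(n)=O(e^{-\kappa n})\text{ for some }\kappa>0\}.
\end{align*}
Each class contains $\D_{\exp}$ and is closed under sums, positive multiples and passage to smaller sequences. If $f\in\D$ and $c>0$, then $n\mapsto\sup_{k\ge cn}f(k)$ is in $\D$.

\begin{defn}[Converse thresholds]
For a decay class $\D$,
\begin{equation}
C_\D(\beta)=\inf\{R>0\colon p^\star(\cdot,R,\beta)\in\D\},
\end{equation}
with $\inf\emptyset=\infty$. The threshold $C^{\rm f}_\D(\beta)$ is defined in the same way from $p^\star_{\rm f}$, and $C^\dagger=C_{\D_0}$.
\end{defn}

Thus the strong converse at $\beta$ is the statement $C^\dagger(\beta)=C(\beta)$.

\begin{defn}[Critical slope]
For positive integers $k,\ell$, let $s(k,\ell)=p^\star(1,k,\ell)$ be the best success probability when $k$ nats are sent in one letter of cost at most $\ell$. Put
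\begin{equation}
S_\lambda(k)=\max_{1\le\ell\le k/\lambda}\frac k\ell\,s(k,\ell),\qquad
\sigma_\D=\inf\{\lambda>0\colon S_\lambda\in\D\}, \label{eq:S}
\end{equation}
where an empty maximum is $0$. The critical slope is $\sigma=\sigma_{\D_0}$.
\end{defn}

The maximum in \eqref{eq:S} ranges over attempts to send at least $\lambda$ nats per unit cost. The factor $k/\ell$ is, up to a constant, the number of such attempts that fit in a block of length proportional to $k$. Since $S_\lambda$ is nonincreasing in $\lambda$, we have $S_\lambda\in\D$ for all $\lambda>\sigma_\D$.

For $\mu\in[0,\infty]$ and $\lambda>0$, denote
\begin{equation}
C^{[\mu]}(\beta)=\sup_{0<\gamma<\beta}\{C(\beta-\gamma)+\mu\gamma\},\qquad
G(\lambda)=\sup_{c>0}\{C(c)-\lambda c\}.
\end{equation}
Note that $G\ge0$ and $C^{[\mu]}\ge C^{[0]}=C$.

\begin{lemma}\label{lem:dual}
For $0\le\mu<\infty$, $C^{[\mu]}(\beta)=\inf_{\lambda>\mu}\{G(\lambda)+\lambda\beta\}$.
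\end{lemma}
\begin{proof}
The inequality $\le$ follows from $C(\beta-\gamma)\le G(\lambda)+\lambda(\beta-\gamma)$. If $\mu<C'_-(\beta)$, then $\lambda=C'_-(\beta)$ gives $G(\lambda)+\lambda\beta=C(\beta)$. Otherwise, for $\lambda>\mu$ the supremum defining $G(\lambda)$ may be restricted to $c\le\beta$. Then $G(\lambda)+\lambda\beta\le C^{[\mu]}(\beta)+(\lambda-\mu)\beta$, and we let $\lambda\downarrow\mu$.
\end{proof}

The next result converts the operational quantity $S_\lambda$ into a tail bound on an information density. Let $\PP_x$ and $\E_x$ refer to $Y\sim W_x$, and put
\[
w(x)=\max\{1,\lceil\cost(x)\rceil\}\le1+\cost(x).
\]

\begin{thm}\label{thm:ref}
Fix $\delta>0$ and $\lambda>0$ with $G(\lambda)<\infty$. There is a distribution $\bar Q$ on $\mathcal B$, dominating every $W_x$, such that $\imath(x;y)=\log\frac{dW_x}{d\bar Q}(y)$ has the following properties.
\begin{enumerate}[a)]
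\item For all $x$, $\E_x[\imath(x;Y)]\le G(\lambda)+\lambda\cost(x)+\delta$.
\item For every decay class $\D$ and every finite $\mu>\sigma_\D$, there are $t_0>0$ and a nonincreasing function $h$, whose restriction to the positive integers is in $\D$, such that for all $x$
\begin{equation}
\PP_x[\imath(x;Y)>t]\le w(x)\,\frac{h(t)}t\qquad\text{if } t\ge\max\{t_0,\mu w(x)\}. \label{eq:tail}
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Appendix \ref{appx:ref}.
\end{proof}

We take a jointly measurable version of $\imath$ and, following \cite{kv}, tilt it by the cost:
\begin{equation}
\jmath(x;y)=\imath(x;y)-\lambda\cost(x).
\end{equation}
Here $\lambda$ need not be the slope of $C$ at $\beta$.

\section{Nonasymptotic bounds}
\label{sec:bounds}

We will use Wolfowitz's inequality \cite{wolfowitz68}. If $P_1,\dots,P_M\ll Q$ are distributions and the sets $D_m$ are disjoint, then for every $t$
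\begin{equation}
\frac1M\sum_{m=1}^MP_m(D_m)\le\max_mP_m\Big[\log\frac{dP_m}{dQ}>t\Big]+\frac{e^t}M. \label{eq:wolf}
\end{equation}
Indeed, the part of $D_m$ on which the density is at most $e^t$ has $P_m$-probability at most $e^tQ(D_m)$.

In the setting of Theorem \ref{thm:ref}, call $(\theta,T)\in(0,\infty)\times(0,\infty]$ \emph{admissible} if
\begin{equation}
\E_x\big[e^{\theta\min\{\jmath(x;Y),T\}}\big]\le e^{\theta(G(\lambda)+2\delta w(x))}\qquad\text{for all }x\in\mathcal A. \label{eq:adm}
\end{equation}

\begin{thm}[Converse]\label{thm:conv}
Let $(\theta,T)$ be admissible and $R_0=G(\lambda)+\lambda\beta+(3+2\beta)\delta$. Suppose that $n'\le n$ inputs from $\mathcal A'\subseteq\mathcal A$ are sent, each a function of the past outputs, with total cost at most $n\beta$. Then
\begin{equation}
\PP\Big[\sum_{j=1}^{n'}\imath(X_j;Y_j)>nR_0\Big]\le
\Delta_n\triangleq e^{-n\delta\theta}+n(1+\beta)\sup_{x\in\mathcal A'}\frac{\PP_x[\jmath(x;Y)>T]}{w(x)}. \label{eq:conv}
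\end{equation}
With $\mathcal A'=\mathcal A$, it follows that $p^\star_{\rm f}(n,R,\beta)\le\Delta_n+e^{-n\delta}$ for $R\ge R_0+\delta$.
\end{thm}
\begin{proof}
We have $\sum_jw(X_j)\le n(1+\beta)$. By the union bound, the second term of $\Delta_n$ therefore bounds the probability that some $\jmath(X_j;Y_j)$ exceeds $T$. If none does, the event in \eqref{eq:conv} implies
\[
\Sigma\triangleq\sum_{j=1}^{n'}\big(\min\{\jmath(X_j;Y_j),T\}-G(\lambda)-2\delta w(X_j)\big)>n\delta.
\]
Successive conditioning and \eqref{eq:adm} give $\E[e^{\theta\Sigma}]\le1$, so Markov's inequality proves \eqref{eq:conv}. Given the message, the output law of a deterministic feedback code has density $\exp\sum_j\imath(X_j;Y_j)$ with respect to $\bar Q^n$. The last claim is thus \eqref{eq:wolf} with $t=nR_0$.
\end{proof}

The second bound shows that unreliable attempts accumulate, even if the receiver cannot tell which of them worked.

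\begin{thm}[Achievability]\label{thm:ach}
Suppose that a code of blocklength one has $N$ messages and success probability $s$. For every $r\ge1$ there is a code of blocklength $r$, using the same letters, with $M=\lceil N/(2r)\rceil$ messages and success probability at least $\frac12(1-e^{-rs})$.
\end{thm}
\begin{proof}
Draw independent uniform labels $U_j(m)\in\{1,\dots,N\}$ for $j\le r$ and $m\le M$. To send $m$, transmit $U_j(m)$ in slot $j$ with the given code, and let $\hat U_j$ be its estimate. The decoder outputs any $m'$ such that $U_j(m')=\hat U_j$ for some $j$. The true message qualifies with probability $1-(1-s)^r$. Conditionally on its labels and on the outputs, some other message qualifies with probability at most $(M-1)r/N\le\frac12$. Some choice of labels does at least as well as the average.
\end{proof}

\section{Asymptotic analysis}
\label{sec:asym}

\subsection{Strong converse}

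\begin{thm}\label{thm:main}
Under assumptions (i)--(iii), for every decay class $\D$ and every $\beta>0$,
\begin{equation}
C_\D(\beta)=C^{\rm f}_\D(\beta)=C^{[\sigma_\D]}(\beta).
\end{equation}
\end{thm}

\begin{proof}
Since $C_\D\le C^{\rm f}_\D$, it suffices to bound the first from below and the second from above.

\emph{Converse.} If $\sigma_\D=\infty$ there is nothing to prove. Otherwise let $R>C^{[\sigma_\D]}(\beta)$. By Lemma \ref{lem:dual}, there are $\lambda>\sigma_\D$ and $\delta>0$ with $R_0+\delta\le R$. Appendix \ref{appx:adm} shows that for such $\lambda$ the infimum of $\Delta_n$ over admissible pairs is a sequence in $\D$. Theorem \ref{thm:conv} then gives $p^\star_{\rm f}(\cdot,R,\beta)\in\D$.

\emph{Achievability.} If $\sigma_\D=0$, the coding theorem suffices. Otherwise fix $0<\lambda<\sigma_\D$, $0<\gamma<\beta$ and $0<R<C(\beta-\gamma)+\lambda\gamma$. We show that $p^\star(\cdot,R,\beta)\notin\D$. Choose $0<\eta\le1/(2\lambda)$ so small that $\eta\lambda\gamma<1$ and
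\begin{equation}
R<\lambda\gamma+(1-\eta\lambda\gamma)\,C(\beta-\gamma). \label{eq:eta}
\end{equation}
For large $k$, let $\ell$ attain the maximum in \eqref{eq:S}, and set
\[
n_k=\Big\lceil\frac k{\lambda\gamma}\Big\rceil,\qquad r=\Big\lceil\frac{\eta k}\ell\Big\rceil .
\]
Then
\[
r\ell\le\max\{\ell,2\eta k\}\le\frac k\lambda\le n_k\gamma,\qquad r\le\eta\lambda\gamma n_k+1,\qquad r\,s(k,\ell)\ge\eta S_\lambda(k).
\]
In the first $r$ slots, apply Theorem \ref{thm:ach} to single-letter codes whose success probabilities approach $s(k,\ell)$. This part costs at most $n_k\gamma$ and carries at least $k-\log(2r)=n_k(\lambda\gamma-o(1))$ nats. In the remaining slots, send an independent message of $(n_k-r)(C(\beta-\gamma)-o(1))$ nats, at cost at most $\beta-\gamma$ per letter and with success probability at least $\frac12$. By \eqref{eq:eta}, for all large $k$,
\begin{equation}
p^\star(n_k,R,\beta)\ge\tfrac14\big(1-e^{-\eta S_\lambda(k)}\big).
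\end{equation}
If $p^\star(\cdot,R,\beta)$ were in $\D$, we would eventually have $S_\lambda(k)\le\frac8\eta\,p^\star(n_k,R,\beta)$. Then $S_\lambda\in\D$, contradicting $\lambda<\sigma_\D$.
\end{proof}

\begin{cor}[Critical cost]\label{cor:crit}
Under assumptions (i)--(iii), the following hold with or without feedback.
\begin{enumerate}[a)]
\item The strong converse holds at $\beta$ if and only if $C'_-(\beta)\ge\sigma$.
\item There is $\beta_{\rm c}\in[0,\infty]$ such that the strong converse holds at $\beta>0$ if and only if $\beta\le\beta_{\rm c}$. For $\beta>\beta_{\rm c}$,
\[
C^\dagger(\beta)=C(\beta_{\rm c})+\sigma(\beta-\beta_{\rm c}).
\]
\item Suppose that $C(\beta)=o(\beta)$ as $\beta\to\infty$. If $k\,s(k,\ell)\to0$ for every fixed $\ell$, then $C^\dagger=C$. Otherwise $C^\dagger\equiv\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Part a) follows from Theorem \ref{thm:main} and concavity. Part b) follows because $C'_-$ is nonincreasing and left-continuous. For c), Fano's inequality gives $\frac k\ell s(k,\ell)\le(C(\ell)+\log2)/\ell$, which vanishes as $\ell\to\infty$, uniformly in $k$. Hence, whatever $\lambda$ is, $S_\lambda\to0$ if and only if $k\,s(k,\ell)\to0$ for each $\ell$. Accordingly $\sigma=0$ or $\sigma=\infty$.
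\end{proof}

For instance, if the hypotheses of \cite{kv} hold at one cost, then the strong converse holds at all lower positive costs, also with feedback.

\begin{example}[Additive noise]
Let $Y=x+N$ in $\mathbb R^d$, with $\cost$ locally bounded and $\cost(x)/\log|x|\to\infty$ as $|x|\to\infty$. For \emph{any} noise distribution such that $C$ is finite, $\sigma=0$. Thus the strong converse holds at all positive costs, with or without feedback.

To see this, let $U_r$ be uniform on $[-r,r]^d$ and independent of $N$. Since $I(U_{1/2};U_{1/2}+N)<\infty$, some $u\in[-\frac12,\frac12]^d$ has $D(P_{u+N}\|P_{U_{1/2}+N})<\infty$. The law of $U_{1/2}-u$ is at most $2^d$ times that of $U_1$. Hence $Z=\log\frac{dP_N}{dP_{U_1+N}}(N)$ is integrable. All letters of cost at most $k/\lambda$ satisfy $\|x\|_\infty\le r-1$ for some $r=e^{o(k)}$, and for them $P_{x+U_1+N}\le r^dP_{U_r+N}$. By \eqref{eq:wolf} with $Q=P_{U_r+N}$,
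\[
S_\lambda(k)\le k\,\PP[Z>k/2]+k\,r^de^{-k/2}\to0.
\]
\end{example}

\begin{example}[A Gaussian channel with a critical power]\label{ex:gauss}
An input letter is a square-summable sequence $x=(x_0,x_1,\dots)$, of cost $\sum_ix_i^2$. The output consists of $H$ and
\[
Y_0=x_0+N_0,\qquad Y_i=Hx_i+N_i,\quad i\ge1,
\]
where the $N_i$ are standard Gaussian and $H,N_0,N_1,\dots$ are independent. This is a scalar Gaussian channel in parallel with a wideband block-fading channel. Let $\bar g=\E[H^2]$ and $g=\operatorname{ess\,sup}H^2$, and assume $\bar g<g<1$. With $C_{\rm G}(\beta)=\frac12\log(1+\beta)$, we claim that for every $\D$
\begin{equation}
C=C_{\rm G}^{[\bar g/2]},\qquad C_\D=C_{\rm G}^{[g/2]},\qquad \beta_{\rm c}=\frac1g-1. \label{eq:gauss}
\end{equation}

Consider the product output distribution under which $H$ has its own law, $Y_0\sim\mathcal N(0,1+P)$ and the other $Y_i$ are standard Gaussian. With $\mathcal E=\sum_{i\ge1}x_i^2$ and $N'$ standard Gaussian, the corresponding information density is distributed as
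\begin{equation}
C_{\rm G}(P)+\frac{(x_0+N_0)^2}{2(1+P)}-\frac{N_0^2}2+\frac{H^2\mathcal E}2+H\sqrt{\mathcal E}\,N'. \label{eq:gaussi}
\end{equation}
Taking means with $P=\E[X_0^2]$ gives $C\le C_{\rm G}^{[\bar g/2]}$. Independent Gaussian inputs that spread energy $\gamma$ evenly over a growing number of fading coordinates give equality.

It remains to show $\sigma_\D=g/2$. Let $\lambda>g/2$ and $P=k/\lambda$. For letters of cost at most $P$, Cauchy--Schwarz gives $(x_0+N_0)^2\le(1+P)(1+N_0^2)$. So \eqref{eq:gaussi} is at most $C_{\rm G}(P)+\frac12+gP/2+\sqrt{gP}\,|N'|$. Applying \eqref{eq:wolf} with $t=ck$, where $g/(2\lambda)<c<1$, yields $S_\lambda\in\D_{\exp}$.

If $\lambda<g/2$, use $\lceil e^k\rceil$ orthogonal pulses of energy $\ell=\lfloor k/\lambda\rfloor$ on the fading coordinates, and decode to the largest $HY_i$. The maximum of $\lceil e^k\rceil$ independent standard Gaussians is $\sqrt{2k}\,(1+o(1))$ in probability. Hence $\liminf_ks(k,\ell)\ge\PP[H^2>2\lambda]>0$, and $S_\lambda\not\to0$. This proves \eqref{eq:gauss}.

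As a special case, let $H^2$ be equiprobable on $\{0,\frac12\}$. For all $\beta\le3$ the capacity is $\frac12\log(1+\beta)$, attained by a Gaussian $X_0$ alone. Yet the strong converse holds only for $\beta\le1$, and $C^\dagger(\beta)=\frac12\log2+\frac14(\beta-1)$ for $\beta>1$.
\end{example}

\subsection{Fixed error probability}

For $0\le\epsilon<1$, the optimistic $\epsilon$-capacity (cf.\ \cite{ca}) is
\begin{equation}
\overline C_\epsilon(\beta)=\sup\Big\{R\ge0\colon\limsup_{n\to\infty}p^\star(n,R,\beta)\ge1-\epsilon\Big\}.
\end{equation}
It lies between $C$ and $C^\dagger$. Whenever $C^\dagger$ is finite, it has the same shape as $C^\dagger$.

\begin{thm}\label{thm:eps}
Assume (i)--(iii) and $\sigma<\infty$. For every $0\le\epsilon<1$ there is a finite $\tau_\epsilon\ge0$ such that $\overline C_\epsilon(\beta)=C^{[\tau_\epsilon]}(\beta)$ for all $\beta>0$.
\end{thm}
\begin{proof}
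Appendix \ref{appx:eps}.
\end{proof}

So each error probability has its own critical cost. The slope $\tau_\epsilon$ is a capacity per unit cost, in the spirit of \cite{verdu90}, for codes whose blocklength is negligible compared with their total cost. We do not claim a single-letter formula for it.

\subsection{Extremal channels}

The next theorem lists all possible pairs $(C,C^\dagger)$ with $C\not\equiv0$. It also settles the speed of convergence in the strong converse of \cite{kv}. Under the hypotheses of that paper, the information density of a codeword relative to the capacity-achieving output distribution has mean at most $nC(\beta)$ and variance at most $nV_{\max}$. Chebyshev's inequality and \eqref{eq:wolf} with $t=nR-2\log n$ give
\begin{equation}
\limsup_{n\to\infty}\,n\,p^\star(n,R,\beta)\le\frac{V_{\max}}{(R-C(\beta))^2},\qquad R>C(\beta). \label{eq:cheb}
\end{equation}

\begin{thm}\label{thm:ex}
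Let $\Gamma\colon(0,\infty)\to(0,\infty)$ be concave and nondecreasing, and let $\lambda_0=\lim_{c\to\infty}\Gamma(c)/c$.
\begin{enumerate}[a)]
\item The functions $C^\dagger$ of channels with $C=\Gamma$ are exactly the following: $\Gamma$ itself, the constant $\infty$, and, if $\lambda_0>0$, the functions $\Gamma^{[\mu]}$ with $\lambda_0<\mu<\infty$.
\item For every $v>0$ there is a channel with $C=\Gamma$ and $V_{\max}=v$ such that, for all $\beta>0$ and $R>C(\beta)$,
\[
\lim_{n\to\infty}n\,p^\star(n,R,\beta)=\frac{V_{\max}}{(R-C(\beta))^2}.
\]
\end{enumerate}
In both parts the channels can be chosen so that each $C(\beta)$ is attained by an input of cost exactly $\beta$.
\end{thm}
\begin{proof}
Appendix \ref{appx:ex}.
\end{proof}

\section{Joint source-channel coding}
\label{sec:jscc}

Consider a stationary memoryless source with finite source and reproduction alphabets and a finite separable distortion measure. Fix $d$ strictly between the least achievable distortion and the least distortion achievable at rate zero, and let $R(d)$ be the rate-distortion function. Fix $\rho>0$. Let $q(n)$ be the supremum of the probability of reproducing $\lceil\rho n\rceil$ source letters within distortion $d$, over codes without feedback that use the channel $n$ times at cost $\beta$.

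\begin{thm}
Under assumptions (i)--(iii), $q\in\D$ if $\rho R(d)>C^{[\sigma_\D]}(\beta)$, and $q\notin\D$ if $\rho R(d)<C^{[\sigma_\D]}(\beta)$. In particular, $q(n)\to0$ for all $\rho>C(\beta)/R(d)$ if and only if $\beta\le\beta_{\rm c}$.
\end{thm}
\begin{proof}
\emph{Converse.} Write $\rho R(d)=R+2\alpha$ with $R>C^{[\sigma_\D]}(\beta)$ and $\alpha>0$. Choose $\bar Q$ as in the converse part of Theorem \ref{thm:main}. By \cite[Theorem 1]{kvjscc}, the success probability of any code is at most
\[
\PP\Big[\sum_{i=1}^{\lceil\rho n\rceil}\jmath_{\mathsf S}(\mathsf S_i,d)-\sum_{j=1}^n\imath(X_j;Y_j)<n\alpha\Big]+e^{-n\alpha},
\]
where the $\mathsf d$-tilted informations $\jmath_{\mathsf S}(\mathsf S_i,d)$ are bounded and i.i.d.\ with mean $R(d)$. The first sum is below $n(R+\alpha)$ with exponentially small probability. By \eqref{eq:conv} and Appendix \ref{appx:adm}, the probability that the second sum exceeds $nR$ is bounded, uniformly over codewords, by a sequence in $\D$.

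\emph{Achievability.} Take $\rho R(d)<R<C_\D(\beta)$. For large $n$, some source code with $\lceil e^{nR}\rceil$ words meets the distortion with probability at least $\frac12$. Connect it to a channel code through a uniformly random permutation of the messages. This gives $q(n)\ge\frac12p^\star(n,R,\beta)$, and the right side is not in $\D$.
\end{proof}

\section{Conclusion}

For a memoryless channel with a finite capacity-cost function, one number decides the strong converse at all positive costs. Together with $C$, it also gives the rate at which the error probability is forced to one, and feedback does not change that rate. The bounded-variance hypothesis of \cite{kv} can be weakened to $C'_-(\beta)\ge\sigma$ and no further. If that hypothesis is kept, the resulting bound \eqref{eq:cheb} cannot be improved.

\appendices

\section{Proof of Theorem \ref{thm:ref}}
\label{appx:ref}

We need two lemmas. The first is contained in \cite[Theorem 1]{kv} when an optimal input exists. To cover the general case we include the argument, which is essentially that of \cite{kemperman74}.

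\begin{lemma}\label{lem:center}
If $G(\lambda)<\infty$, there is a distribution $Q_\lambda$ with $D(W_x\|Q_\lambda)\le G(\lambda)+\lambda\cost(x)$ for all $x$.
\end{lemma}
\begin{proof}
For a finitely supported input distribution $P$ with output distribution $PW$, put $\Phi(P)=I(X;Y)-\lambda\E[\cost(X)]$. Let $\Phi^\star=\sup_P\Phi(P)\le G(\lambda)$. For $0<t<1$ and $Q=(1-t)PW+tP'W$,
\[
\Phi^\star\ge\Phi((1-t)P+tP')=(1-t)\big(\Phi(P)+D(PW\|Q)\big)+t\big(\Phi(P')+D(P'W\|Q)\big).
\]
Let $\Phi(P_j)\to\Phi^\star$. Taking $t=\frac12$ and using Pinsker's inequality shows that $P_jW$ is Cauchy in total variation. Call its limit $Q_\lambda$. Now take $P=P_j$ and let $P'$ be the point mass at $x$. Letting $j\to\infty$ and using the lower semicontinuity of relative entropy, we get
\[
D\big(W_x\|(1-t)Q_\lambda+tW_x\big)\le\Phi^\star+\lambda\cost(x).
\]
Let $t\downarrow0$ and use lower semicontinuity again.
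\end{proof}

\begin{lemma}\label{lem:greedy}
For all $k,\ell$ there is a distribution $Q_{k,\ell}$ such that
\[
W_x(E)\le\lceil e^k\rceil\,Q_{k,\ell}(E)+s(k,\ell)
\]
for all measurable $E$ and all $x$ with $\cost(x)\le\ell$.
\end{lemma}
\begin{proof}
Put $M=\lceil e^k\rceil$ and suppose that no distribution has this property. We choose letters $x_1,\dots,x_M$ of cost at most $\ell$ in turn. Let $\nu_j$ be the smallest measure that is at least each of $W_{x_1},\dots,W_{x_j}$, with $\nu_0=0$. For $j<M$ its mass is at most $M$, so $\nu_j\le MQ$ for some distribution $Q$. By supposition, there are $x_{j+1}$ and $E$ with $W_{x_{j+1}}(E)>\nu_j(E)+s(k,\ell)$. Then
\[
\nu_{j+1}(\mathcal B)\ge W_{x_{j+1}}(E)+\nu_j(E^c)>\nu_j(\mathcal B)+s(k,\ell).
\]
Maximum likelihood decoding of $x_1,\dots,x_M$ succeeds with probability $\nu_M(\mathcal B)/M>s(k,\ell)$, a contradiction.
\end{proof}

Define the distribution
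\begin{equation}
\bar Q=e^{-\delta}Q_\lambda+(1-e^{-\delta})\sum_{k,\ell\ge1}\frac{Q_{k,\ell}}{k(k+1)\,\ell(\ell+1)}.
\end{equation}
Domination and part a) follow from Lemma \ref{lem:center} and $\bar Q\ge e^{-\delta}Q_\lambda$.

For part b), pick $0<c<1$ with $c\mu>\sigma_\D$. Given $x$ and $t\ge\mu w(x)$, let $k=\lceil ct\rceil$, $\ell=w(x)$ and $E=\{y\colon\imath(x;y)>t\}$. Since $\bar Q(E)\le e^{-t}W_x(E)$,
\[
\lceil e^k\rceil\,Q_{k,\ell}(E)\le\frac{\lceil e^k\rceil\,k(k+1)\,\ell(\ell+1)}{1-e^{-\delta}}\,e^{-t}\,W_x(E).
\]
As $c<1$ and $\ell\le t/\mu$, the right side is at most $\frac12W_x(E)$ once $t\ge t_0$, where $t_0$ does not depend on $x$. Moreover $\ell\le k/(c\mu)$. Lemma \ref{lem:greedy} therefore gives
\[
W_x(E)\le2s(k,\ell)\le\frac{2\ell}k\,S_{c\mu}(k).
\]
This yields \eqref{eq:tail} with $h(t)=\frac2c\sup_{k\ge ct}S_{c\mu}(k)$, which has the required decay because $S_{c\mu}\in\D$. \qed

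\section{Completion of the converse part of Theorem \ref{thm:main}}
\label{appx:adm}

Fix $\lambda,\delta,\bar Q$ as in Theorem \ref{thm:ref}. Abbreviate $G=G(\lambda)$, and drop the arguments of $\imath$, $\jmath$, $\cost$ and $w$. Constants $K$ do not depend on $x$, $T$ or $n$. We have $\E_x[\jmath]\le G+\delta$. As for any log-likelihood ratio,
\begin{equation}
\PP_x[\imath<-u]\le e^{-u},\qquad\text{so}\qquad\E_x[\imath^-]\le1,\quad\E_x[(\imath^-)^2]\le2. \label{eq:lower}
\end{equation}
We will also use
\begin{equation}
e^y\le1+y+e^{y^+}|y|^p,\qquad y\in\mathbb R,\quad1\le p\le2. \label{eq:exp}
\end{equation}
This holds because $e^y-1-y$ is at most $e^y\min\{1,y^2\}$ for $y\ge0$, and at most $\min\{|y|,y^2\}$ for $y\le0$.

The first lemma needs no assumption on the tails.

\begin{lemma}\label{lem:adm}
There is $\eta>0$ such that $(\eta/T,T)$ is admissible for all $1\le T<\infty$.
\end{lemma}
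\begin{proof}
If $\delta w\ge T$, then \eqref{eq:adm} is trivial. Otherwise $\cost\le w<T/\delta$. Put $J=\min\{\jmath,T\}$. Then $(J^+)^2\le T\imath^+$ and $J^-\le\imath^-+\lambda\cost$. By Theorem \ref{thm:ref}a) and \eqref{eq:lower},
\[
\E_x[J^2]\le T(G+\lambda\cost+\delta+1)+4+2\lambda^2\cost^2\le KTw.
\]
Let $\eta=\min\{1,\delta/(eK)\}$ and $\theta=\eta/T$. By \eqref{eq:exp} with $p=2$,
\[
\E_x[e^{\theta J}]\le1+\theta(G+\delta)+e\theta^2KTw\le1+\theta(G+2\delta w).\qedhere
\]
\end{proof}

Now let $\lambda>\sigma_\D$. Apply Theorem \ref{thm:ref}b) with $\mu=\lambda$, and put $u_0=\max\{t_0,\lambda\}$. For $u\ge u_0$ we have $u+\lambda\cost\ge\max\{t_0,\lambda w\}$, so
\begin{equation}
\PP_x[\jmath>u]\le w\,\frac{h(u+\lambda\cost)}{u+\lambda\cost}\le w\,\frac{h(u)}u. \label{eq:jtail}
\end{equation}
Hence, for admissible pairs with $T\ge u_0$,
\begin{equation}
\Delta_n\le e^{-n\delta\theta}+n(1+\beta)\frac{h(T)}T, \label{eq:Delta}
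\end{equation}
and the last term is absent if $T=\infty$.

\emph{The class $\D_0$.} Take $T=\xi n$ and $\theta=\eta/T$. The right side of \eqref{eq:Delta} tends to $e^{-\delta\eta/\xi}$, which is arbitrarily small for small $\xi>0$.

For the other classes, $\int_1^\infty h(t)\,dt/t<\infty$. By \eqref{eq:jtail}, there is $L$ such that
\[
\E_x[\jmath^+]\le u_0+w\int_{u_0+\lambda\cost}^\infty\frac{h(t)}t\,dt\le\delta w\qquad\text{whenever }w>L.
\]
Put $Z=\jmath$ if $w\le L$, and $Z=\jmath^+$ if $w>L$. For every $x$ and every $u\ge u_0$,
\begin{equation}
\jmath\le Z,\qquad\E_x[Z]\le G+\delta w,\qquad Z^-\le\imath^-+\lambda L,\qquad\PP_x[Z>u]\le w\,\frac{h(u)}u. \label{eq:Z}
\end{equation}

\emph{The class $\D_a$, $a>0$.} Fix $1<p<\min\{2,1+a\}$. Integrating the tails in \eqref{eq:lower} and \eqref{eq:Z} gives $\E_x[|Z|^p]\le Kw$. By \eqref{eq:exp},
\[
\E_x\big[e^{\theta\min\{Z,T\}}\big]\le1+\theta(G+\delta w)+Ke^{\theta T}\theta^pw.
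\]
So $(\theta,T)$ is admissible if $Ke^{\theta T}\theta^{p-1}\le\delta$. For large $n$ this holds with
\[
\theta=\frac{(a+1)\log n}{\delta n},\qquad T=\frac{(p-1)\delta n}{2(a+1)},
\]
since then $e^{\theta T}=n^{(p-1)/2}$. Now \eqref{eq:Delta} gives $\Delta_n\le n^{-a-1}+O(h(T))=o(n^{-a})$.

\emph{The class $\D_{\exp}$.} Here \eqref{eq:lower} and \eqref{eq:Z} give $\E_x[Z^2e^{\kappa Z^+}]\le Kw$ for some $\kappa>0$. By \eqref{eq:exp} with $p=2$, the pair $\theta=\min\{\kappa,\delta/K\}$, $T=\infty$ is admissible. Then $\Delta_n=e^{-n\delta\theta}$. \qed

\section{Proof of Theorem \ref{thm:eps}}
\label{appx:eps}

Consider sequences of codes with $M_j$ messages, total codeword cost at most $\mathcal E_j\to\infty$, blocklength $o(\mathcal E_j)$ and success probability at least $1-\epsilon-o(1)$. Let $\tau=\tau_\epsilon$ be the supremum of $\liminf_j(\log M_j)/\mathcal E_j$ over all such sequences.

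\emph{Achievability.} Fix $0<\gamma<\beta$. Extend the $j$th code to blocklength $\lceil\mathcal E_j/\gamma\rceil$ by appending a code for an independent message, with cost $\beta-\gamma$ per letter, rate $C(\beta-\gamma)-o(1)$ and vanishing error probability. This shows $\overline C_\epsilon(\beta)\ge C(\beta-\gamma)+\tau\gamma$. Since $\overline C_\epsilon\le C^\dagger<\infty$, it also shows $\tau<\infty$.

\emph{Converse.} Take deterministic codes with $M=\lceil e^{nR}\rceil$ messages and success probability at least $1-\epsilon-o(1)$, along a subsequence of blocklengths. We remove their cheap letters in three steps.

\emph{Step 1: fixing the expensive positions.} For each codeword, let $F$ be the set of positions whose letters cost more than $\sqrt n$, and let $\mathcal E$ be the integer part of the total cost on $F$. Since $|F|\le\beta\sqrt n$, the pair $(F,\mathcal E)$ splits the messages into $N=e^{o(n)}$ classes. The classes with fewer than $M/(nN)$ messages hold at most a fraction $1/n$ of all messages. So some class has $M'\ge M/(nN)$ messages and average success probability at least $1-\epsilon-o(1)$. Keep this class, and pass to a further subsequence on which $\mathcal E/n\to\gamma\in[0,\beta]$.

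Fix $\alpha>0$, and put $c=\beta-\gamma+\alpha$ and $R_1=C(c)+\alpha$. For large $n$, the cost on $F$ is at most $n(\gamma+\alpha)$ and the cost outside $F$ is at most $nc$.

\emph{Step 2: bounding the information in the cheap positions.} By Lemma \ref{lem:dual} with $\mu=0$, choose $\lambda,\delta>0$ with $G(\lambda)+\lambda c+(3+2c)\delta\le R_1$, and take $\bar Q$ from Theorem \ref{thm:ref}. This $\lambda$ may be smaller than $\sigma$. However, the letters outside $F$ have $w(x)\le\sqrt n+1$. So for $T=\xi n$ and large $n$, \eqref{eq:tail} with $\D=\D_0$ and $\mu=\sigma+1$ applies to all of them:
\[
\PP_x[\jmath>T]\le\PP_x[\imath>T]\le w(x)\,h(T)/T.
\]
Apply Theorem \ref{thm:conv} with cost $c$ and the pair of Lemma \ref{lem:adm}. Letting $n\to\infty$ and then $\xi\to0$ gives, uniformly over the messages $m$ in the class,
\begin{equation}
\PP\Big[\sum_{j\notin F}\imath(x_j(m);Y_j)>nR_1\Big]\to0. \label{eq:cheap}
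\end{equation}

\emph{Step 3: a code on $F$ alone.} Write an output as $(y,z)$, where $y$ is the part on $F$. Let $\pi_m(y)$ be the probability, over $z$ given message $m$, that $(y,z)$ is decoded to $m$ and that the sum in \eqref{eq:cheap} is at most $nR_1$. Changing measure to the product of copies of $\bar Q$ and using the disjointness of the decoding sets, we get
\begin{equation}
\sum_m\pi_m(y)\le e^{nR_1}\qquad\text{for every }y. \label{eq:list}
\end{equation}
Draw $M''=\lceil M'e^{-nR_1}/n\rceil$ messages $m_1,\dots,m_{M''}$ independently and uniformly from the class, and restrict their codewords to $F$. Given $y$, the new decoder marks each index $l$ independently with probability $\pi_{m_l}(y)$, and outputs a marked index if there is one. By \eqref{eq:cheap}, the true index is marked with probability at least $1-\epsilon-o(1)$. By \eqref{eq:list}, another index is marked with probability at most $(M''-1)e^{nR_1}/M'\le1/n$.

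Thus there are codes of blocklength $O(\sqrt n)$, total cost at most $n(\gamma+\alpha)$ and success probability at least $1-\epsilon-o(1)$, with $\log M''\ge n(R-R_1)-o(n)$. By the definition of $\tau$,
\[
R\le C(\beta-\gamma+\alpha)+\alpha+\tau(\gamma+\alpha).
\]
Letting $\alpha\downarrow0$ and using the continuity of $C$ on $[0,\infty)$ gives $R\le C^{[\tau]}(\beta)$. \qed

\section{Proof of Theorem \ref{thm:ex}}
\label{appx:ex}

No other function can occur in part a). This follows from Theorem \ref{thm:main}, Corollary \ref{cor:crit}c), and the fact that $\Gamma^{[\mu]}=\Gamma$ for $\mu\le\lambda_0$.

All our channels have the circle $\mathbb R/\mathbb Z$ as output alphabet. A letter is a tuple $(u,c,A,B,p)$, where $u$ is a point of the circle, $c>0$ is the cost, $A,B\ge0$, $0\le p\le1$, and
\begin{equation}
A+pB\le\Gamma(c). \label{eq:budget}
\end{equation}
The output is uniform on the arc $u+[0,e^{-A-B})$ with probability $p$, and uniform on $u+[0,e^{-A})$ otherwise. By convexity and \eqref{eq:budget}, its relative entropy with respect to the uniform distribution on the circle is at most $\Gamma(c)$. So $C\le\Gamma$ by Jensen's inequality.

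Each of our input alphabets contains all the \emph{plain} letters $(u,c,\Gamma(c),0,0)$. Plain letters with $c=\beta$ and uniform $u$ have mutual information $\Gamma(\beta)$. Hence $C=\Gamma$, the capacity is attained at cost exactly $\beta$, and the capacity-achieving output is uniform.

\emph{Part a).} If only plain letters are allowed, those of cost at most $\ell$ have output densities at most $e^{\Gamma(\ell)}$. Then $s(k,\ell)\le e^{\Gamma(\ell)-k}$, so $\sigma\le\lambda_0$ and $C^\dagger=\Gamma$.

Next, add the letters $(u,1,0,B,\Gamma(1)/B)$ with $B\ge\Gamma(1)$. Taking $B=k+1$ and $\lceil e^k\rceil$ equally spaced points $u$ gives $s(k,1)\ge\Gamma(1)/(k+1)$ for large $k$. So $\sigma=\infty$ and $C^\dagger\equiv\infty$.

Finally, if $0<\lambda_0<\mu<\infty$, add instead the letters $(u,c,0,\mu c,\lambda_0/\mu)$. They satisfy \eqref{eq:budget} because $\Gamma(c)\ge\lambda_0c$. The density bound now reads
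\[
s(k,\ell)\le\exp\big(\max\{\Gamma(\ell),\mu\ell\}-k\big),
\]
so $\sigma\le\mu$. For $\lambda<\mu$ and $\ell=\lfloor k/\lambda\rfloor$, equally spaced points give $s(k,\ell)\ge\lambda_0/\mu$ for large $k$. Hence $\sigma=\mu$ and $C^\dagger=\Gamma^{[\mu]}$.

\emph{Part b).} Add to the plain letters those with
\[
p=v/B^2,\qquad A=\Gamma(c)-v/B\ge0,\qquad B\ge B_0.
\]
Relative to the uniform distribution, the information density of such a letter is $A+\log(1-p)+B'\chi$, where $\chi$ is Bernoulli with parameter $p'=p+(1-p)e^{-B}$ and
\[
B'=\log\Big(1+\frac{pe^B}{1-p}\Big)=B-2\log B+O(1).
\]
Its variance is
\[
p'(1-p')B'^2=v\Big(1-(4+o(1))\frac{\log B}B\Big),\qquad B\to\infty.
\]
Choose $B_0>\sqrt v$ so that this is at most $v$ for all $B\ge B_0$. Plain letters have variance zero, and tilting by the cost does not change conditional variances. So $V_{\max}=v$. The information density of a codeword has mean at most $\sum_j\Gamma(c_j)\le n\Gamma(\beta)$, so \eqref{eq:cheb} applies.

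For the matching lower bound, fix $\alpha>0$ and let $c=\beta$ and $B=n(R-\Gamma(\beta)+2\alpha)$. Draw all points $u$ in a codebook of size $\lceil e^{nR}\rceil$ independently and uniformly. The information density of the transmitted codeword is $n\Gamma(\beta)-O(1)+B'\sum_{j=1}^n\chi_j$. For large $n$ it exceeds $n(R+\alpha)$ as soon as some $\chi_j=1$. Conditionally on that codeword and the output, Markov's inequality shows that each other codeword exceeds this threshold with probability at most $e^{-n(R+\alpha)}$. Threshold decoding therefore gives
\[
p^\star(n,R,\beta)\ge\big(1-(1-p')^n\big)\big(1-e^{-n\alpha}\big)=\frac{v+o(1)}{n\,(R-\Gamma(\beta)+2\alpha)^2}.
\]
Letting $\alpha\downarrow0$ completes the proof. \qed

\end{document}
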